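\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Early Integration in Distribution Regression with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Yu and Zhou approximate the functionals $\mu\mapsto f(\int g(Q(x))\,d\mu(x))$, with $Q$ a polynomial, $g$ Lipschitz and $f$ H\"older of order $\beta$, at the rate $N^{-\beta}$ by ReLU networks of width $O(N)$. Their networks integrate against $\mu$ after two hidden layers. We determine what happens, in the mean square norm that governs learning, when the integration comes after one hidden layer. With $N$ neurons before the integration and an arbitrary network after it, the optimal error for the worst meta distribution is $N^{-2\beta/(\kappa+1)}$ up to logarithmic factors. Here $\kappa$ is the generic rank of $[\nabla Q\ \ \nabla^2Q]$, which equals the dimension for radial features. The lower bound allows arbitrary weights and any measurable map after the integration. The upper bound uses a nonlinear decoder that improves Maurey's sampling rate from $N^{-1/2}$ to $N^{-1}\sqrt{\log N}$. As a consequence, such networks attain the learning rate $m^{-2\beta/(2\beta+1)}$ exactly when their first layer has at least $m^{(\kappa+1)/(4\beta+2)}$ neurons, up to logarithmic factors.
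\end{abstract}

\noindent{\it Keywords}: Distribution regression, neural networks, lower bounds, approximation rates, learning rates, Radon transform.

\section{Introduction}

A neural network whose input is a set or a probability measure usually has three parts. Some layers act on a single point, their output is averaged, and further layers act on the average \cite{deepsets,pevny,zb21}. Shi, Yu and Zhou \cite{syz} developed an approximation theory and a learning theory for such networks in distribution regression. This paper studies how far their results survive when the averaging is moved forward by one layer.

We recall the two-stage model \cite{szabo,syz}. Let $\Omega$ be a compact subset of the closed unit ball $\mathbb B\subset\R^d$ with nonempty interior, and let $\cP(\Omega)$ be the space of Borel probability measures on $\Omega$. Pairs $(\mu_i,y_i)$, $i=1,\dots,m$, are drawn independently from a meta distribution $\rho$ on $\cP(\Omega)\times[-1,1]$. The learner sees each $y_i$ together with $n$ independent points from $\mu_i$, which are independent of $y_i$ given $\mu_i$. The regression function is $f_\rho(\mu)=\E[y\mid\mu]$. The excess risk of a functional $h$ is $\|h-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2$ norm for the law of $\mu$.

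\begin{defi}[\cite{syz}]
Let $\sigma(t)=\max\{t,0\}$. A fully connected neural network (FNN) of type $(J_1,J)$ and widths $d_1,\dots,d_J$ is a functional
\[
h(\mu)=c\cdot A_J\circ\dots\circ A_{J_1+1}\Big(\int_\Omega A_{J_1}\circ\dots\circ A_1(x)\,d\mu(x)\Big),
\]
where $A_j(v)=\sigma(W^{(j)}v-b^{(j)})\in\R^{d_j}$. The number $J_1$ is its realizing level.
\end{defi}

The targets in \cite{syz} are the composite functionals
\begin{equation}\label{target}
F(\mu)=f\Big(\int_\Omega g(Q(x))\,d\mu(x)\Big),
\end{equation}
with $Q$ a polynomial, $g$ Lipschitz and $f$ H\"older of order $\beta\in(0,1]$. Theorem 1 of \cite{syz} gives the rate $N^{-\beta}$ for linear $Q$, with type $(1,2)$ and width $O(N)$. Theorem 2 of \cite{syz} gives the same rate for all $Q$, with type $(2,3)$. The authors then remark that the approximation might fail if the integration were placed elsewhere, but they prove no lower bound. We ask for the best rate at realizing level one for a general $Q$.

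In the uniform norm, a duality argument shows that the layers after the integration cannot improve the approximation of $\int g(Q)\,d\mu$. The question then becomes one about ordinary shallow networks (see Section \ref{related}). Learning, however, is governed by $\|\cdot\|_\rho$, and for this norm there is no such reduction. For example, if all inputs are Dirac masses, then $2d$ integrated neurons determine the input, and the later layers can do the rest. A lower bound needs one meta distribution that defeats every first layer, whatever is done with its output. An upper bound has to find out how much a nonlinear use of that output can gain.

We solve both problems, and the two exponents agree. The later layers do compensate for the early integration, but only in part. For radial features the rate is $N^{-2\beta/(d+1)}$ up to logarithms. For $d\ge4$ this is better than anything possible in the uniform norm, yet it still suffers from the curse of dimensionality.

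\medskip
\noindent\textbf{Notations}: We write $\ip{\varphi}{\mu}=\int\varphi\,d\mu$, and $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ may change from line to line. They depend only on $d,\Omega,Q,\beta$ and on any order of smoothness or decay that is being discussed.

\section{Main Results}

Fix a nonconstant real polynomial $Q$ and $0<\beta\le1$. Let $\cF$ be the class of functionals \eqref{target} in which $f,g:\R\to[-1,1]$ satisfy
\[
|f(s)-f(t)|\le|s-t|^\beta,\qquad |g(s)-g(t)|\le|s-t|.
\]
Our rates depend on $Q$ through the integer
\[
\kappa=\max_{x\in\R^d}\operatorname{rank}\big[\nabla Q(x)\ \ \nabla^2Q(x)\big]\in\{1,\dots,d\}.
\]
If $\kappa=1$, then $\nabla Q/|\nabla Q|$ is locally constant, so $Q$ is a polynomial in one linear form. This is the ridge case of \cite{syz}. For $Q(x)=|x|^2$ we have $\kappa=d$. For $d\ge3$, the polynomial $\sum_{j=1}^{d-1}x_jx_d^{j-1}$ has $\kappa=3$, although it is not a function of fewer than $d$ linear forms.

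\subsection{A lower bound at realizing level one}

Let $\cH_N$ be the set of all functionals
\[
h(\mu)=\Psi\Big(\int\sigma(w_1\cdot x-b_1)\,d\mu,\ \dots,\ \int\sigma(w_N\cdot x-b_N)\,d\mu\Big),
\]
with arbitrary $w_i\in\R^d$ and $b_i\in\R$, and an arbitrary Borel map $\Psi:\R^N\to\R$. It contains every FNN of type $(1,J)$ with $d_1\le N$, whatever its depth, later widths and weights. It also contains the truncations of these networks.

\begin{thm}\label{lower}
For every $N\ge2$ there is a meta distribution $\rho$ with $f_\rho\in\cF$ such that
\[
\inf_{h\in\cH_N}\|h-f_\rho\|_\rho\ \ge\ c\,N^{-\frac{2\beta}{\kappa+1}}(\log N)^{-\beta}.
\]
\end{thm}

In particular, the rate $N^{-\beta}$ is available at realizing level one only in the ridge case. This proves the remark of \cite{syz} for early integration.

\subsection{Rates of approximating composite functionals at realizing level one}

The upper bound rests on a sampling theorem for general dictionaries. If $G$ is a mixture of bounded functions with total weight $V$, then the average of $K$ sampled terms approximates $\ip G\mu$ with error $VK^{-1/2}$. This is Maurey's argument \cite{barron}. A nonlinear function of the same $K$ integrals does much better.

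\begin{thm}\label{sampling}
Let $\{\varphi_z\}$ be a measurable family of $B$-Lipschitz functions $\Omega\to[0,1]$, with $B\ge1$. Let $G=\int\varphi_z\,d\tau(z)$, where $\tau$ is a signed measure of total variation $V\in(0,\infty)$. Draw $z_1,\dots,z_K$ independently from $|\tau|/V$, with $K\ge2$. There is a ReLU network $\Psi$ with at most $(KB)^C$ neurons, depending on $\tau$ and the $z_i$ but not on $\mu$, such that
\[
\sup_{\mu\in\cP(\Omega)}\E\Big|\Psi\big(\ip{\varphi_{z_1}}\mu,\dots,\ip{\varphi_{z_K}}\mu\big)-\ip G\mu\Big|^2\le\frac{V^2\big(2d\log(3KB)+3\big)}{K^2}.
\]
\end{thm}

We apply it to smoothed indicators of half-spaces and obtain the exponent of Theorem \ref{lower}.

\begin{thm}\label{upper}
For every $F\in\cF$ and $N\ge4$ there is a random FNN $h$ of type $(1,J)$, with $d_1\le N$ and at most $N^C$ neurons in all, such that
\begin{equation}\label{pointwise}
\sup_{\mu\in\cP(\Omega)}\E|h(\mu)-F(\mu)|^2\le C\Big(\frac{\log N}{N^2}\Big)^{\frac{2\beta}{\kappa+1}}.
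\end{equation}
Hence for every meta distribution $\rho$ some realization of $h$ satisfies
\begin{equation}\label{mean}
\|h-F\|_\rho\le C\,N^{-\frac{2\beta}{\kappa+1}}(\log N)^{\frac{\beta}{\kappa+1}}.
\end{equation}
The bound \eqref{mean} is also attained by an FNN of type $(1,2)$ with $d_1\le N$, if $d_2$ is unrestricted.
\end{thm}

\subsection{Distribution regression at realizing level one}

\begin{thm}\label{learning}
Let $m,n\ge1$ and $N\ge4$. The suprema below are over all $\rho$ with $f_\rho\in\cF$.

(i) Every estimator $\hat h$ with values in $\cH_N$, randomized or not, satisfies
\[
\sup_\rho\E\|\hat h-f_\rho\|_\rho^2\ge c\,N^{-\frac{4\beta}{\kappa+1}}(\log N)^{-2\beta}.
\]

(ii) Some randomized estimator, whose output is an FNN of type $(1,J)$ with $d_1\le N$, satisfies
\[
\sup_\rho\E\|\hat h-f_\rho\|_\rho^2\le C\Big(m^{-\frac{2\beta}{2\beta+1}}+n^{-\beta}+N^{-\frac{4\beta}{\kappa+1}}(\log N)^{\frac{2\beta}{\kappa+1}}\Big).
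\]
\end{thm}

Theorem 5 of \cite{syz} states the rate $m^{-2\beta/(2\beta+1)}\log m$ for type $(2,3)$, width of order $m^{1/(2\beta+1)}$ and large $n$. At realizing level one and for $n\ge m^{2/(2\beta+1)}$, Theorem \ref{learning} shows that the width necessary and sufficient for this rate is
\[
N=m^{\frac{\kappa+1}{4\beta+2}}\quad\text{up to logarithmic factors.}
\]
For radial features with $d>4\beta+1$, the first layer thus needs more neurons than there are labels.

\section{Related work and discussion}\label{related}

The closest work is \cite{syz}. Its upper bounds have since been followed by bounds for Transformers in distribution regression \cite{liuzhou}, and quantitative rates for Deep Sets are given in \cite{siegel26}. Lower bounds for networks with an averaging layer have concerned other questions. Wagstaff et al.\ \cite{wagstaff} and Syed, Nambiar and Siegel \cite{syed} bound the latent dimension needed for universality on sets of a fixed size. Zweig and Bruna separate norm-constrained classes of networks on measures in the uniform norm \cite{zb21}. They also prove an exponential width separation between singleton and pairwise architectures with analytic activations \cite{zb22}. We know of no earlier matching bounds, in terms of the width before the integration, for the norm $\|\cdot\|_\rho$.

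It is useful to compare our exponent with the uniform norm. Let $\delta>0$ be the uniform distance from $G=g\circ Q$ to the span of the constants and $N$ given neurons. By the Hahn--Banach theorem, there are two probability measures that give the same integrals to these neurons and whose integrals of $G$ differ by $2\delta$. So no $\Psi$ has uniform error below $\delta$. For radial Lipschitz $G$ on $\mathbb B$ with $d\ge2$, the worst value of $\delta$ is at least $cN^{-1/(d-1)}$ \cite{klm,clz}. For arbitrary Lipschitz $G$, shallow ReLU networks attain $N^{-1/d}$, and this is optimal up to logarithms (see \cite{msx}). Our exponent $2/(d+1)$ is almost twice as large in high dimension. These results on shallow networks therefore imply neither Theorem \ref{lower} nor Theorem \ref{upper}.

Several ideas in our proofs are borrowed. The hard inputs in Theorem \ref{lower} live on thin plates tangent to the level sets of $Q$, as in Knapp's example in harmonic analysis \cite{stein}. Eldan and Shamir \cite{eldan} used Fourier localization of ridge functions to separate depths. Functions invisible to finitely many projections are classical in tomography \cite{ssw}. What we add is an interpolation lemma with polynomial bounds for arbitrarily clustered hyperplanes. It allows one fixed random perturbation of the input to hide the signal exactly, so no bound on the weights is needed.

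The decoder in Theorem \ref{sampling} runs the exponentiated gradient method of Kivinen and Warmuth \cite{kw}, and uses its iterates as control variates. Multiplicative weights were used to track linear queries on a distribution by Hardt and Rothblum \cite{hr}. A similar quadratic gain from nonlinear decoding is known for CountSketch \cite{lpt}, and decoding a distribution from random moments is the subject of compressive learning \cite{gribonval}. For $\kappa=d$, Lemma \ref{halfspace} below is essentially the embedding theorem of Mao, Siegel and Xu \cite{msx}. For $\kappa<d$ we also use reduction modulo a prime, in the manner of the $p$-curvature method \cite{katz}.

The results have some limits. A logarithmic gap remains between Theorems \ref{lower} and \ref{upper}. The hard meta distribution depends on $N$, as is usual for minimax bounds. The networks of Theorem \ref{upper} have polynomial size after the integration, not size $O(N)$, and we do not claim that they obey the weight constraints of \cite{syz}. The estimator in Theorem \ref{learning}(ii) uses $Q$ and $\beta$, and we make no claim about its running time.

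\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{lower}}

The first lemma is proved in the appendix.

\begin{lem}\label{geometry}
There is an interior point $x_*$ of $\Omega$ such that $\nabla Q(x_*)\ne0$ and the quadratic form $\nabla^2Q(x_*)$ has rank $\kappa-1$ on $\nabla Q(x_*)^\perp$.
\end{lem}

For $\kappa\ge2$, let $\cR\phi(\omega,b)=\int_{\omega\cdot y=b}\phi$ be the Radon transform in $\R^\kappa$. Let $\mathcal D$ be the space of smooth functions $U$ on $S^{\kappa-1}\times\R$ that satisfy $U(-\omega,-b)=U(\omega,b)$ and vanish for $|b|\ge1$. We use Helgason's range and support theorems \cite[Chapter I, \S2]{helgason}:

\emph{Let $U\in\mathcal D$. Suppose that for every $j\ge0$ the moment $\int U(\omega,b)b^j\,db$ is the restriction to the sphere of a homogeneous polynomial of degree $j$. Then $U=\cR e$ for a smooth function $e$ supported in the closed unit ball.}

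\begin{lem}\label{interp}
Let $\kappa\ge2$. For every $r$ there is an $s$ with the following property. For all $U\in\mathcal D$ and $b_1,\dots,b_N\in\R$, there is a smooth $e$ supported in the closed unit ball such that
\[
\cR e(\omega,b_i)=U(\omega,b_i)\ \text{ for all $\omega$ and $i$},\qquad \|e\|_{C^r}\le CN^s\|U\|_{C^s}.
\]
\end{lem}

\begin{proof}
We change $U$ between the points $b_i$ so that the moment conditions hold. Expand $U=\sum_{l,j}Y_{lj}(\omega)u_{lj}(b)$ in real orthonormal spherical harmonics, where $Y_{lj}$ has degree $l$. The function $u_{lj}$ has the parity of $l$, and $\|u_{lj}\|_\infty\le C(1+l)^{-s}\|U\|_{C^s}$ for every even $s$.

For $l\ge1$ put $\eta=1/(100Nl^2)$. Consider the points of $[-1,1]$ at distance at least $2\eta$ from $\{\pm1,\pm b_1,\dots,\pm b_N\}$. Let $\vartheta_l$ be the indicator of this set, convolved with a standard even mollifier supported in $[-\eta,\eta]$. Then $\vartheta_l$ is even, takes values in $[0,1]$, and vanishes at each $b_i$ and for $|b|\ge1$. It satisfies $\|\vartheta_l\|_{C^k}\le C(Nl^2)^k$. It equals $1$ on $[-1,1]$ outside a set of measure at most $l^{-2}$.

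On $[-1,1]$, a polynomial $p$ of degree less than $l$ satisfies $\|p\|_\infty^2\le\frac{l^2}2\|p\|_2^2$, as its Legendre expansion shows. Hence $\int\vartheta_lp^2\ge\frac12\|p\|_2^2$. It follows that there is a unique polynomial $p_{lj}$ of degree less than $l$ with
\[
\int\vartheta_l\,p_{lj}\,p=\int u_{lj}\,p\qquad\text{for all $p$ of degree less than $l$},
\]
and that $\|p_{lj}\|_2\le2\|u_{lj}\|_2$. By uniqueness, $p_{lj}$ has the parity of $l$. Markov's inequality for derivatives of polynomials gives $\|\vartheta_lp_{lj}\|_{C^k}\le Cl(Nl^2)^k\|u_{lj}\|_\infty$.

Set $\tilde U=U-\sum_{l\ge1}\sum_jY_{lj}\vartheta_lp_{lj}$. The number of indices $j$ and the norms $\|Y_{lj}\|_{C^k}$ grow polynomially in $l$. So the series converges in every $C^k$, and $\|\tilde U\|_{C^k}\le CN^k\|U\|_{C^s}$ for some $s=s(k)\ge k$. The function $\tilde U$ lies in $\mathcal D$ and agrees with $U$ when $b=b_i$. Its moment of order $\alpha$ contains only harmonics of degree $l\le\alpha$ with $l\equiv\alpha\pmod2$. This moment is therefore the restriction of a homogeneous polynomial of degree $\alpha$, and so $\tilde U=\cR e$.

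Finally, $\hat e(t\omega)=\int\tilde U(\omega,b)\exp(-itb)\,db$, which gives $|\hat e(\xi)|\le C(1+|\xi|)^{-k}\|\tilde U\|_{C^k}$. Take $k=r+\kappa+1$.
\end{proof}

Next we build a signal that most neurons cannot see. Fix a smooth function $\chi$ on $\R^\kappa$, supported in $\{|y|<1\}$ and equal to $1$ for $|y|\le\frac12$. For $\ell\ge1$ and $\alpha\in\R$ put
\[
\phi_\alpha(y)=-\ell^{\kappa/2-2}\chi(y)\exp(-\ell|y|^2)\cos(\alpha+\ell y_\kappa).
\]
The Laplacian of $\exp(-\ell|y|^2+i\ell y_\kappa)$ is this function times $-\ell^2(1+4iy_\kappa-4|y|^2+2\kappa/\ell)$. The terms that involve $1-\chi$ or derivatives of $\chi$ are exponentially small in $\ell$. Therefore
\begin{equation}\label{packet}
\big\|\Delta\phi_\alpha-\ell^{\kappa/2}\exp(-\ell|y|^2)\cos(\alpha+\ell y_\kappa)\big\|_{L^1(\R^\kappa)}\le C\ell^{-1/2}.
\end{equation}
Call a neuron $\sigma(w\cdot y-b)$ on $\R^\kappa$ \emph{aligned} if $|w_\kappa|>|w|/2$ and $|b|<|w|$.

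\begin{lem}\label{ghost}
There is a constant $A\ge10$ such that the following holds for $N\ge2$, $\ell=A\log N$ and all $\alpha$. Given $N$ neurons, none of them aligned, there is a smooth $e$ supported in the closed unit ball such that $\|e\|_{C^{2\kappa+4}}\le C/N$ and $\Delta(\phi_\alpha-e)$ is orthogonal to all $N$ neurons.
\end{lem}

\begin{proof}
The Laplacian of a smooth compactly supported function is orthogonal to constants. So we may assume that the neurons are $\sigma(\omega_i\cdot y-b_i)$ with $|\omega_i|=1$. For such a function $\phi$, integration by parts gives
\[
\int\Delta\phi(y)\,\sigma(\omega\cdot y-b)\,dy=\int_{\omega\cdot y=b}\phi.
\]
If $\kappa=1$, all $|b_i|\ge1$, and $e=0$ works. Let $\kappa\ge2$. The Radon transform of $\exp(-\ell|y|^2+i\ell y_\kappa)$ is
\[
(\pi/\ell)^{(\kappa-1)/2}\exp(-\ell b^2+i\ell b\omega_\kappa)\exp\big(-\ell(1-\omega_\kappa^2)/4\big).
\]
For $|\omega_\kappa|\le\frac34$, the last factor is at most $\exp(-7\ell/64)$. Multiplying the Gaussian by $\chi$ changes it by $O(\exp(-\ell/5))$ in every Schwartz seminorm.

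Let $\zeta$ be a smooth even function supported in $[-\frac34,\frac34]$ and equal to $1$ on $[-\frac12,\frac12]$. Then $U=\zeta(\omega_\kappa)\cR\phi_\alpha$ lies in $\mathcal D$, and $\|U\|_{C^s}\le C\exp(-\ell/10)$ for every $s$. No neuron is aligned, so $U=\cR\phi_\alpha$ at each $(\omega_i,b_i)$. Apply Lemma \ref{interp} with $r=2\kappa+4$, and take $A=10(s+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The classes $\cH_N$ increase with $N$, so it suffices to treat large $N$.

\emph{Step 1: reduction to dimension $\kappa$.} Take $x_*$ from Lemma \ref{geometry}. Consider the affine subspace through $x_*$ spanned by $\nabla Q(x_*)$ and by the $\kappa-1$ eigenvectors of the restricted form with nonzero eigenvalues. All our measures will live on this subspace, and neurons restrict to neurons on it. So we may assume that $d=\kappa$ and that $\nabla^2Q(x_*)$ is nondegenerate on $\nabla Q(x_*)^\perp$.

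Put $\nu=\nabla Q/|\nabla Q|$, and let $\Pi$ be the orthogonal projection onto $\nu(x_*)^\perp$. For $\omega=\nu(x_*)$, the map $x\mapsto(\Pi\nu(x),\omega\cdot x)$ has an invertible differential at $x_*$. Hence there is a small closed ball $B_*$ around $x_*$, inside the interior of $\Omega$, with the following property. For every unit vector $\omega$ close to $\nu(B_*)$, this map is injective on $B_*$ and its Jacobian is bounded away from zero, uniformly in $\omega$. Consequently, for all small $t$, all unit vectors $\omega$ and all $b$,
\begin{equation}\label{volume}
\operatorname{vol}\big\{a\in B_*:\ |\nu(a)-\omega|\le\sqrt t,\ |\omega\cdot a-b|\le t\big\}\le Ct^{(\kappa+1)/2}.
\end{equation}

\emph{Step 2: plates.} Let $\delta$ and $c_1$ be small constants, chosen in this order. Put
\[
\ell=A\log N,\qquad\varepsilon=c_1N^{-2/(\kappa+1)},\qquad\lambda=\ell/\varepsilon.
\]
For $a\in B_*$, let $O_a:\R^{\kappa-1}\to\nu(a)^\perp$ be a linear isometry that depends continuously on $a$. For $y=(y',y_\kappa)$ in the cube $I=[-1,1]^\kappa$, define
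\[
\Phi_a(y)=a+\delta\sqrt\varepsilon\,O_ay'+\frac{\varepsilon\,y_\kappa}{|\nabla Q(a)|}\,\nu(a).
\]
For large $N$ we have $\Phi_a(I)\subset\Omega$, and Taylor's formula gives
\[
|\lambda Q(\Phi_a(y))-\lambda Q(a)-\ell y_\kappa|\le C\delta^2\ell|y|^2\qquad(y\in I).
\]
Let $\psi_a=\Delta\phi_{\lambda Q(a)}$. Then $\int\psi_a=0$. By \eqref{packet}, $\|\psi_a\|_1\le C$ and
\begin{equation}\label{correlation}
\int_I\psi_a(y)\cos\big(\lambda Q(\Phi_a(y))\big)\,dy\ge\frac{\pi^{\kappa/2}}2-C\delta^2-C\ell^{-1/2}\ge\frac34.
\end{equation}
The last inequality holds once $\delta$ is fixed small enough and $N$ is large.

\emph{Step 3: the meta distribution.} List the nonconstant functions $\cos(\pi k\cdot y)$ and $\sin(\pi k\cdot y)$, $k\in\mathbb Z^\kappa$, as $u_1,u_2,\dots$, keeping one frequency from each pair $\pm k$. Give a function $u_j$ of frequency $k$ a weight $\gamma_j$ proportional to $|k|^{-\kappa-1}$, with $\sum_j\gamma_j=1$.

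Independently, draw $a$ uniformly from $B_*$, a sign $\theta$ uniformly from $\{\pm1\}$, and $\xi_1,\xi_2,\dots$ uniformly from $[-1,1]$. The function
\[
p_{a,\theta,\xi}=\frac1{Z_a}\Big(|\psi_a|+\theta\psi_a+1+\sum_j\gamma_j\xi_ju_j\Big),\qquad Z_a=\|\psi_a\|_1+2^\kappa\le C,
\]
is a probability density on $I$. Let $\mu_{a,\theta,\xi}\in\cP(\Omega)$ be its image under $\Phi_a$. Define $F\in\cF$ by
\[
g(t)=\lambda^{-1}\cos(\lambda t),\qquad f(t)=\tfrac12\operatorname{sgn}(t)\min\{|t|,1\}^\beta.
\]
Let $\rho$ be the law of $(\mu_{a,\theta,\xi},F(\mu_{a,\theta,\xi}))$. No network has entered its construction.

\emph{Step 4: a random plate is aligned with no neuron.} Fix $h\in\cH_N$, and let $\sigma(\omega\cdot x-b)$, $|\omega|=1$, be one of its nonconstant neurons after rescaling. Its composition with $\Phi_a$ is $\sigma(w\cdot y-(b-\omega\cdot a))$, where
\[
w=\Big(\delta\sqrt\varepsilon\,O_a^T\omega,\ \frac{\varepsilon\,\omega\cdot\nu(a)}{|\nabla Q(a)|}\Big).
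\]
If this neuron is aligned, then $|w|\le C\varepsilon$. It follows that $|\omega\cdot a-b|\le C\varepsilon$ and $|O_a^T\omega|\le C\sqrt\varepsilon$. The second inequality says that $\nu(a)$ is within $C\sqrt\varepsilon$ of $\omega$ or of $-\omega$.

Call $a$ \emph{good} if none of the $N$ composed neurons is aligned. By \eqref{volume}, the probability that $a$ is not good is at most $CN\varepsilon^{(\kappa+1)/2}=Cc_1^{(\kappa+1)/2}$. We fix $c_1$ so that this is at most $\frac12$.

\emph{Step 5: a good plate hides the sign.} Fix a good $a$, and take $e$ from Lemma \ref{ghost} with $\alpha=\lambda Q(a)$. The function $\Delta e$ has mean zero and extends from $I$ to a smooth periodic function. Its Fourier coefficients are $O(N^{-1}|k|^{-2\kappa-2})$. Hence
\[
\Delta e=\sum_j\gamma_je_ju_j\quad\text{on }I,\qquad\sum_j|e_j|\le C/N.
\]
Put $\xi'_j=\xi_j+2e_j$. The event $S=\{|\xi_j'|\le1\text{ for all }j\}$ has probability $\prod_j(1-|e_j|)\ge\frac12$. The translation $\xi\mapsto\xi'$ maps $S$ onto its image in $[-1,1]^{\mathbb N}$ and preserves the product measure.

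For $\xi\in S$, write $\mu_+=\mu_{a,1,\xi}$ and $\mu_-=\mu_{a,-1,\xi'}$. The corresponding densities on $I$ differ by
\[
p_{a,1,\xi}-p_{a,-1,\xi'}=\frac2{Z_a}\,\Delta(\phi_{\lambda Q(a)}-e).
\]
So every neuron of $h$ has exactly the same integral against $\mu_+$ and $\mu_-$. Thus $h(\mu_+)=h(\mu_-)$. On the other hand, \eqref{correlation} gives
\[
\ip{g\circ Q}{\mu_+-\mu_-}\ge\frac2{\lambda Z_a}\Big(\frac34-\frac CN\Big)\ge\frac c\lambda.
\]
Both integrals lie in $[-1/\lambda,1/\lambda]$, where $f'\ge\frac\beta2\lambda^{1-\beta}$. Hence $F(\mu_+)-F(\mu_-)\ge c\lambda^{-\beta}$, and
\[
|h(\mu_+)-F(\mu_+)|^2+|h(\mu_-)-F(\mu_-)|^2\ge c\lambda^{-2\beta}.
\]
Integrating over $\xi\in S$ shows that the conditional mean squared error given $a$ is at least $c\lambda^{-2\beta}$. Integrating over good $a$ gives $\|h-F\|_\rho^2\ge c\lambda^{-2\beta}$. Since $\lambda=(A/c_1)N^{2/(\kappa+1)}\log N$, the theorem follows.
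\end{proof}

\subsection{Proof of Theorem \ref{sampling}}

\begin{proof}
Choose a $1/(KB)$-net $X\subset\Omega$ with $T\le(3KB)^d$ points. We identify vectors in $\R^X$ with signed measures on $X$. Let
\[
S(v)_x=\exp\Big(v_x-\log\sum_{x'\in X}\exp v_{x'}\Big)
\]
be the softmax map.

There is a ReLU network $\tilde S$, of size polynomial in $KT$, with $\|\tilde S(v)-S(v)\|_1\le1/K$ for all $v\in\R^X$. To build it, first subtract $\max_xv_x$ from all coordinates. A ReLU network does this exactly, and it does not change $S(v)$. Then replace $\exp$ on $(-\infty,1]$ and $\log$ on $[\frac12,2T]$ by piecewise linear approximations of accuracy $c/(KT^2)$.

Write $\varphi_i=\varphi_{z_i}$ and $Y_i=\ip{\varphi_i}\mu$. Let $s_i\in\{\pm1\}$ be the density $d\tau/d|\tau|$ at $z_i$. Starting from $v_1=0$, define
\[
\tilde p_i=\tilde S(v_i),\qquad r_i=Y_i-\ip{\varphi_i}{\tilde p_i},\qquad v_{i+1}=v_i+r_i\,\varphi_i|_X,
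\]
and set
\[
\Psi(Y_1,\dots,Y_K)=\frac1K\sum_{i=1}^K\big(\ip G{\tilde p_i}+Vs_ir_i\big).
\]
Apart from the $K$ calls to $\tilde S$, all operations are affine. Values can be carried through layers by $t=\sigma(t)-\sigma(-t)$. So $\Psi$ is a ReLU network of the stated size.

Fix $\mu$. We first bound the residuals, for every choice of the $z_i$. Let $\mu'$ be the image of $\mu$ under a nearest point map onto $X$. Put $p_i=S(v_i)$ and $D_i=\mathrm{KL}(\mu'\,\|\,p_i)$. Then $D_i\ge0$ and $D_1\le\log T$. Also
\[
|\ip{\varphi_i}{\mu'-p_i}-r_i|\le|\ip{\varphi_i}{\mu'-\mu}|+\|\tilde p_i-p_i\|_1\le2/K.
\]
Since $0\le\varphi_i\le1$, Hoeffding's lemma gives
\begin{align*}
D_{i+1}-D_i&=-r_i\ip{\varphi_i}{\mu'}+\log\ip{\exp(r_i\varphi_i)}{p_i}
\le-r_i\ip{\varphi_i}{\mu'-p_i}+\frac{r_i^2}8\\
&\le-\frac78r_i^2+\frac{2|r_i|}K\le-\frac{r_i^2}2+\frac3{K^2}.
\end{align*}
Summing over $i$, we obtain
\begin{equation}\label{regret}
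\sum_{i=1}^Kr_i^2\le2\log T+3.
\end{equation}

Now $\tilde p_i$ depends only on $\mu$ and $z_1,\dots,z_{i-1}$, and $r_i=\ip{\varphi_i}{\mu-\tilde p_i}$. Therefore
\[
\E[Vs_ir_i\mid z_1,\dots,z_{i-1}]=\ip G{\mu-\tilde p_i}.
\]
So $\Psi-\ip G\mu$ is the average of the $K$ martingale differences $Vs_ir_i-\E[Vs_ir_i\mid z_1,\dots,z_{i-1}]$. Its second moment is at most $V^2K^{-2}\,\E\sum_ir_i^2$, and \eqref{regret} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $G=g\circ Q$. Let $\Gamma\subset\R^d$ be the common zero set of all homogeneous polynomials $P$ with $P(\nabla Q)\equiv0$. This cone is the real Zariski closure of the image of $(t,x)\mapsto t\nabla Q(x)$. Its dimension is therefore the generic rank of that map \cite[\S2.8]{bcr}, which is $\kappa$.

The compact semialgebraic set $\Gamma\cap S^{d-1}$ has dimension $\kappa-1$. For $t\le1$ it can thus be covered by $Ct^{1-\kappa}$ balls of radius $t$ \cite[Chapter 5]{yomdin}. Writing $\delta(\omega)=\operatorname{dist}(\omega,\Gamma)$, we get the following bound on surface measure:
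\begin{equation}\label{tube}
\big|\{\omega\in S^{d-1}:\delta(\omega)\le t\}\big|\le Ct^{d-\kappa}\qquad(t>0).
\end{equation}

\begin{lem}\label{spectrum}
For every bounded continuous $g$, the Fourier transform of $g\circ Q$ is supported in $\Gamma$.
\end{lem}

The proof is in the appendix. If $\kappa=d$, as for radial features, then $\Gamma=\R^d$ and there is nothing to prove.

For $\Lambda\ge1$ put $\eta=\Lambda^{-d}$ and
\[
\varphi_{\omega,b}(x)=\eta^{-1}\big(\sigma(\omega\cdot x-b)-\sigma(\omega\cdot x-b-\eta)\big).
\]
This function takes values in $[0,1]$ and is $\Lambda^d$-Lipschitz. It equals the indicator of $\{\omega\cdot x>b\}$ unless $b<\omega\cdot x<b+\eta$.

\begin{lem}\label{halfspace}
There are a number $c_0$ and a signed measure $\tau$ on $S^{d-1}\times[-1,1]$, of total variation at most $C\Lambda^{(\kappa-1)/2}$, such that
\[
\Big|G(x)-c_0-\int\varphi_{\omega,b}(x)\,d\tau(\omega,b)\Big|\le\frac C\Lambda\qquad(x\in\mathbb B).
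\]
\end{lem}

\begin{proof}
If $\kappa=1$, then $G(x)=v(\omega\cdot x)$ for one $\omega$ and a Lipschitz function $v$ on $[-1,1]$. Take $c_0=v(-1)$ and the measure $v'(b)\,db$ in this direction. From now on let $\kappa\ge2$.

Choose a real Schwartz function $k$ with integral $1$ whose Fourier transform is supported in $\mathbb B$. Let $G_\Lambda=G*\Lambda^dk(\Lambda\,\cdot)$ and $q=\deg Q$. Since $|G|\le1$ and $|\nabla G(x)|\le C(1+|x|)^q$ almost everywhere,
\[
|G-G_\Lambda|\le C/\Lambda\ \text{ on }\mathbb B,\qquad|G_\Lambda(x)|+|\nabla G_\Lambda(x)|\le C(1+|x|)^q.
\]
By Lemma \ref{spectrum}, the Fourier transform of $G_\Lambda$ is supported in $\Gamma\cap\Lambda\mathbb B$.

Take $w\in C_c^\infty(\R^d)$ equal to $1$ on $\mathbb B$. A smooth dyadic partition in frequency gives $w=\sum_Rw_R$, summed over $R=1,2,4,\dots$. Here $w_R$ is real, $\hat w_R$ is supported in $R\mathbb B$, and every Schwartz seminorm of $w_R$ is $O(R^{-s})$ for every $s$. The Schwartz functions $u_R=w_RG_\Lambda$ add up to $G_\Lambda$ on $\mathbb B$, and $\|\nabla u_R\|_2\le CR^{-s}$.

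Let $|\omega|=1$ and $t>0$. If $\hat u_R(t\omega)\ne0$, then $t\le\Lambda+R$ and $t\delta(\omega)\le R$. So $t\le R\,T(\omega)$, where $T(\omega)=\min\{2\Lambda,1/\delta(\omega)\}$. By \eqref{tube},
\[
\int_{S^{d-1}}T(\omega)^{d-1}d\omega\le C\int_0^{2\Lambda}t^{d-2}\,t^{\kappa-d}\,dt\le C\Lambda^{\kappa-1}.
\]

Fourier inversion in polar coordinates gives $u_R(x)=\int_{S^{d-1}}v_{R,\omega}(\omega\cdot x)\,d\omega$, with
\[
v_{R,\omega}(b)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat u_R(t\omega)\exp(itb)\,t^{d-1}\,dt.
\]
By Plancherel's theorem,
\[
\|v_{R,\omega}'\|_{L^2(\R)}^2\le C\big(R\,T(\omega)\big)^{d-1}\int_0^\infty|\hat u_R(t\omega)|^2t^{d+1}\,dt.
\]
The Cauchy--Schwarz inequality now yields
\begin{align}
\int\|v_{R,\omega}'\|_{L^1[-1,1]}\,d\omega&\le CR^{(d-1)/2}\Lambda^{(\kappa-1)/2}\|\nabla u_R\|_2,\label{l1}\\
\int\|v_{R,\omega}'\|_\infty\,d\omega&\le C\int|\xi|\,|\hat u_R(\xi)|\,d\xi\le C(R\Lambda)^{d/2}\|\nabla u_R\|_2.\label{linf}
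\end{align}
Both bounds are summable over $R$.

For $x\in\mathbb B$ we have
\[
v_{R,\omega}(\omega\cdot x)=v_{R,\omega}(-1)+\int_{-1}^1\mathbf 1_{\{\omega\cdot x>b\}}v_{R,\omega}'(b)\,db.
\]
Put $d\tau=\sum_Rv_{R,\omega}'(b)\,db\,d\omega$. Then $G_\Lambda=c_0+\int\mathbf 1_{\{\omega\cdot x>b\}}\,d\tau$ on $\mathbb B$ for some $c_0$, and \eqref{l1} bounds the total variation of $\tau$. By \eqref{linf}, replacing the indicators by $\varphi_{\omega,b}$ changes this integral by at most $C\eta\Lambda^{d/2}$. This is at most $C/\Lambda$, because $d\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $\Lambda=(N^2/\log N)^{1/(\kappa+1)}$, so that $1\le\Lambda\le N$. Apply Theorem \ref{sampling} to the measure $\tau$ of Lemma \ref{halfspace}, with $K=\lfloor N/2\rfloor$ and $B=\Lambda^d$. (If $\tau=0$, take $\Psi=0$.) Each $\ip{\varphi_{z_i}}\mu$ is a linear combination of two integrated neurons, so the first layer has at most $N$ neurons. For every $\mu$,
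\[
\E|c_0+\Psi-\ip G\mu|^2\le C\Big(\Lambda^{-2}+\frac{\Lambda^{\kappa-1}\log N}{N^2}\Big)\le C\Lambda^{-2}.
\]

Let $\tilde f$ be a piecewise linear interpolant of $f$ on $[-1,1]$ with $O(N^{1/\beta})$ knots and error at most $1/N$. Extend it continuously by constants outside this interval. Then $h=\tilde f(c_0+\Psi)$ is an FNN of type $(1,J)$ with at most $N^C$ neurons. Since $\ip G\mu\in[-1,1]$,
\[
|h(\mu)-F(\mu)|\le N^{-1}+|c_0+\Psi-\ip G\mu|^\beta.
\]
Jensen's inequality gives $\E|h(\mu)-F(\mu)|^2\le C\Lambda^{-2\beta}$, which is \eqref{pointwise}. Fubini's theorem then gives \eqref{mean}.

For the last assertion, fix a realization that satisfies \eqref{mean}. The layers after the integration compute a continuous function on a compact subset of $\R^{d_1}$. A ReLU network with one hidden layer approximates this function uniformly to any accuracy.
\end{proof}

\subsection{Proof of Theorem \ref{learning}}

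\begin{proof}
Part (i) follows from Theorem \ref{lower}, whose bound holds for every possible output of the estimator.

For (ii), we fit a member of $\cF$ by a standard argument and then convert it into a network. Cover the functions $g$ on $Q(\Omega)$ to accuracy $\epsilon^{1/\beta}$, and the functions $f$ on $[-1,1]$ to accuracy $\epsilon$. The classical entropy bounds for H\"older balls \cite{kt} give a $2\epsilon$-net $\cF_\epsilon\subset\cF$ in the uniform norm with $\log|\cF_\epsilon|\le C\epsilon^{-1/\beta}$. Let $\hat\mu_i$ be the empirical measure of the $i$th sample, and let $\hat F$ minimize $\sum_i(F(\hat\mu_i)-y_i)^2$ over $\cF_\epsilon$.

Let $(\mu,\hat\mu,y)$ be a fresh draw. For every $F\in\cF$, Jensen's inequality and $|g|\le1$ give $\E|F(\hat\mu)-F(\mu)|^2\le n^{-\beta}$. Put $\bar y=\E[y\mid\hat\mu]=\E[f_\rho(\mu)\mid\hat\mu]$. Then
\[
\E|\bar y-f_\rho(\mu)|^2\le\E|f_\rho(\hat\mu)-f_\rho(\mu)|^2\le n^{-\beta}.
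\]
So for every $F\in\cF$, the numbers $\|F(\hat\mu)-\bar y\|_{L^2}$ and $\|F-f_\rho\|_\rho$ differ by at most $2n^{-\beta/2}$.

For least squares over a finite bounded class \cite[Theorem 7.1]{gyorfi},
\[
\E\|\hat F(\hat\mu)-\bar y\|_{L^2}^2\le2\min_{F\in\cF_\epsilon}\|F(\hat\mu)-\bar y\|_{L^2}^2+C\,\frac{1+\log|\cF_\epsilon|}m.
\]
With $\epsilon=m^{-\beta/(2\beta+1)}$, we conclude that $\E\|\hat F-f_\rho\|_\rho^2\le C(m^{-2\beta/(2\beta+1)}+n^{-\beta})$. Finally, let $\hat h$ be the random network of Theorem \ref{upper} for $\hat F$, drawn with independent randomness. Its construction does not use $\rho$, and \eqref{pointwise} bounds $\E\|\hat h-\hat F\|_\rho^2$.
\end{proof}

\appendix
\section*{Appendix}

We prove the two lemmas on the polynomial $Q$.

\begin{proof}[Proof of Lemma \ref{geometry}]
Write $H=\nabla^2Q$ and $\tilde Q(x,t)=tQ(x)$. The Hessian of $\tilde Q$ is
\[
\begin{pmatrix}tH&\nabla Q\\ \nabla Q^T&0\end{pmatrix},
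\]
and its rank does not depend on $t\ne0$. Choose an interior point $x_*$ of $\Omega$ at which $\nabla Q\ne0$ and at which this matrix and $[\nabla Q\ \ H]$ both have maximal rank. These conditions hold on a dense open set.

We use the following classical fact \cite[Lemma 2]{hn}. If the Hessian of a smooth function has constant rank near a point, then near that point the gradient is constant on the affine subspace through the point parallel to the kernel of the Hessian.

Let $v\perp\nabla Q(x_*)$ be in the radical of the restricted form. Then $H(x_*)v+\tau\nabla Q(x_*)=0$ for some $\tau\in\R$. So $(v,\tau)$ is in the kernel of the Hessian of $\tilde Q$ at $(x_*,1)$, and
\[
(1+s\tau)\nabla Q(x_*+sv)=\nabla Q(x_*)
\]
for small $s$. This is a polynomial identity, so it holds for all $s$. The right side is nonzero, which forces $\tau=0$. The radical is therefore $\ker H(x_*)\cap\nabla Q(x_*)^\perp$. This space has dimension $d-\kappa$, so the rank of the restricted form is $(d-1)-(d-\kappa)=\kappa-1$.
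\end{proof}

\begin{proof}[Proof of Lemma \ref{spectrum}]
Let $P\ne0$ be homogeneous with $P(\nabla Q)\equiv0$. We claim that there is an $r$ such that
\begin{equation}\label{pde}
P(\partial)^r\exp(tQ)=0\qquad\text{for all }t\in\R.
\end{equation}
Granting this, expansion in $t$ shows that $P(\partial)^r$ annihilates every power of $Q$. By Weierstrass' theorem, it annihilates $g\circ Q$ as a distribution. Hence the Fourier transform of $g\circ Q$ is supported in $\{P=0\}$. Intersecting over all $P$ proves the lemma.

To prove \eqref{pde}, let $R\subset\R[t]$ be the ring generated by the indeterminate $t$ and the coefficients of $P$ and $Q$. It is a domain, finitely generated over $\mathbb Z$. The operators $D_j=\partial_j+t\,\partial_jQ$ on $M=R[x_1,\dots,x_d]$ commute. Letting $\xi_j$ act as $D_j$ makes $M$ a module over $R[\xi]=R[\xi_1,\dots,\xi_d]$. The claim \eqref{pde} says that $P(D)^r1=0$.

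Let $M_i$ be the $R[\xi]$-submodule generated by the monomials of degree at most $i$, with $M_{-1}=0$. For $u\in R[\xi]$ we have $[u(D),x_j]=(\partial_ju)(D)$. So multiplication by $x_j$ induces $R[\xi]$-linear maps $M_i/M_{i-1}\to M_{i+1}/M_i$. These maps make $\operatorname{gr}M=\bigoplus_iM_i/M_{i-1}$ a cyclic module over a polynomial ring $R[\xi,X]$.

We now use Grothendieck's generic freeness lemma \cite[Theorem 14.4]{eisenbud}. It says that a finitely generated module over a finitely generated algebra over a Noetherian domain $R$ becomes free over $R[1/a]$ after inverting some nonzero $a\in R$. Apply it to the localization of $\operatorname{gr}M$ at $P(\xi)$. Then $(\operatorname{gr}M)[1/(aP)]$ is free over $R'=R[1/a]$. Its graded pieces are projective, so the filtration of $M'=M[1/(aP)]$ splits over $R'$. Hence $M'$ is a free $R'$-module.

Let $\mathbb F$ be the quotient of $R'$ by a maximal ideal. Since $R'$ is finitely generated over $\mathbb Z$, the field $\mathbb F$ is finite, of some characteristic $p$. On $\mathbb F[x]$ we have $\partial_j^p=0$. Jacobson's formula $(\partial+u)^p=\partial^p+u^p+\partial^{p-1}(u)$, see \cite[\S7.1]{katz}, then gives $D_j^p=(t\,\partial_jQ)^p$. Since the $D_j$ commute,
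\[
P(D)^p=P(t\nabla Q)^p=0\qquad\text{on }\mathbb F[x].
\]
So the localization of $\mathbb F[x]$ at $P(\xi)$ vanishes, that is, $M'\otimes_{R'}\mathbb F=0$. A free module with this property is zero. Hence $a^rP(D)^r1=0$ in $M$ for some $r$. As $M$ is a domain, $P(D)^r1=0$.
\end{proof}

\end{document}
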